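# THE WORST CASE OF LINEAR MULTIOBJECTIVE PROGRAMMING AND THE EQUILIBRIA OF BIMATRIX GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We study the largest number of nondominated extreme outcomes of a linear program with l objectives, m constraints and n nonnegative variables, when m and n grow in a fixed proportion. Its exponential growth rate exists for every l. As l increases, this rate converges to the growth rate of the largest number of Nash equilibria of a nondegenerate m × n bimatrix game.*

*For m = n the classical examples have $2^n$ nondominated extreme points. We obtain more than $2.05^n$ with four objectives, and $(1+\sqrt2-\varepsilon)^n$ with a number of objectives depending only on ε, for all large n. For m = ρn we determine the rate asymptotically as l and ρ become large: it is $\sqrt{2e\rho}$ per variable, the same as in McMullen's bound for all extreme points.*

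*The main tool is a composition of complementary systems which multiplies their numbers of solutions without increasing their rank. The exact rate for m = n remains open.*

## 1. INTRODUCTION

The Multicriteria Simplex Method of Yu and Zeleny (Ref. 1) visits every nondominated extreme point, so its running time depends on how many there are. In two of their test problems the a priori limit was 12,870 bases, while the actual numbers were 3 and 70. We ask how large this number can be when the constraints and variables are many and the objectives are few.

McMullen's theorem (Ref. 2) limits the number of all extreme points to about $2.598^n$ when m = n. With two objectives, $2^n$ nondominated extreme points can occur (see Ref. 3-6). For m = ρn, deformed products of polygons give $(2\rho+2)^{n/2}$ (see Ref. 5, 7, 8). We know of no earlier family with m = n and boundedly many objectives whose rate exceeds 2.

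A product of many copies of a small problem with many extreme points does not settle the matter, because it ordinarily needs new objectives for every factor. Projections of deformed products sometimes avoid this (see Ref. 7, 9, 10). For products of triangles, no projection to a bounded dimension can retain all the vertices (Ref. 11).

We show that the question is governed by an extremal problem of game theory. Let $\Phi_l(m,n)$ be the largest number of nondominated extreme outcomes, as defined below. Let $E(m,n)$ be the largest number of Nash equilibria of a nondegenerate m × n game. Our main result (Theorem 5.1) is that, for all positive integers α and β,

$$\lim_{l\to\infty}\ \lim_{t\to\infty}\Phi_l(\alpha t,\beta t)^{1/t}=\lim_{t\to\infty}E(\alpha t,\beta t)^{1/t}.\tag{1}$$

Quint and Shubik (Ref. 12) conjectured that $E(n,n)=2^n-1$. Von Stengel (Ref. 13) refuted this by games with about $(1+\sqrt2)^n/\sqrt n$ equilibria. For upper bounds and recent work see Ref. 14 and 15. In Section 6 we transfer his games to multiobjective programming and obtain the numerical bounds given in the abstract.

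Games of fixed rank were introduced by Kannan and Theobald (Ref. 16), who asked whether a bound on the rank lowers the number of equilibria. The connection of these games with parametric linear programming is known, and it has produced games of rank one with $2^n-1$ equilibria (Ref. 17). Sections 2 and 3 turn this connection into counting inequalities in both directions. The decisive new step is the composition of Section 4.

We use the following notation. Inequalities between vectors hold componentwise, and **1** is a vector of ones. If J is a set of indices, then J′ is its complement and $G_J$ consists of the rows of G indexed by J. The decision space

$$X=\{x\in R^n\mid Ax\le b,\ x\ge0\},\qquad A\text{ of order }m\times n,$$

is nonempty and compact. The objectives, to be maximized, are the rows $C^1,\dots,C^l$ of a matrix C. A point x ∈ X and its *outcome* Cx are *nondominated* if no x′ ∈ X has Cx′ ≥ Cx and Cx′ ≠ Cx. The set of nondominated extreme points of X is $N_{ex}$.

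We define $\Phi_l(m,n)$ as the maximum, over A, b and C, of the number of nondominated extreme points of the polytope CX. Each of these is the outcome of a point of $N_{ex}$. Counting outcomes excludes trivial cases such as C = 0. By Remark 2.1, our bounds also hold for $|N_{ex}|$ when the data are in general position.

Two known results will be needed.

**Theorem 1.1** (Ref. 1, Theorem 1.1). *A point of X is nondominated if and only if it maximizes λCx over X for some row vector λ > 0.*

**Theorem 1.2** (Ref. 2). *A d-dimensional polytope with at most f facets has at most $2\binom{f-\lceil d/2\rceil}{\lfloor d/2\rfloor}$ vertices.*

## 2. COMPLEMENTARY SYSTEMS AND $N_{ex}$

A *complementary system of type (m, n)* is a pair of affine maps into $R^{m+n}$,

$$s(x)=s^0+Gx\quad(x\in R^n),\qquad y(w)=y^0+Hw\quad(w\in R^m).\tag{2}$$

Its *rank* is the rank of $H^TG$, the matrix of the bilinear part of $y(w)^Ts(x)$.

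A set J of m indices is a *solution* of the system if

(i) the square matrices $G_{J'}$ and $H_J$ are nonsingular, and

(ii) the points x(J) and w(J) defined by $s_{J'}=0$ and $y_J=0$ satisfy $s_J>0$ and $y_{J'}>0$.

Solutions persist under small changes of the data. Invertible affine changes of x or of w alter neither the solutions nor the rank. For instance, the primal and dual slacks $s=(x,\,b-Ax)$ and $y=(A^Tw-c,\,w)$ of an ordinary linear program form a system of rank zero.

Let $S_r(m,n)$ be the largest number of solutions of a system of type (m, n) and rank at most r. Let $S(m,n)$ be the same maximum with no restriction on the rank. Then:

- $S_r(m,n)=S(m,n)$ whenever r ≥ min(m, n).
- $S_r(m,n)=S_r(n,m)$, by exchanging s and y.
- $S_r(m,n)\ge1$, as shown by s = (x, **1**), y = (**1**, w).
- $S_r$ is nondecreasing in m and n. Indeed, we may append an index at which one map equals a new variable and the other equals 1.

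**Lemma 2.1.** $\Phi_l(m+1,n)\ge S_{l-1}(m,n)$.

*Proof.* Take an extremal system and one of its solutions $J_0$. Using $s_{J_0'}$ as the variable x, we may write s = (x, b − Ax). Let X be defined by s(x) ≥ 0 and one more constraint $\sum x_i\le M$. Choose M so large that every x(J) satisfies this constraint strictly.

For a solution J, the function $y(w(J))^Ts(x)$ is nonnegative on X. It vanishes only if $s_{J'}(x)=0$, that is, only at x(J). Thus x(J) is the unique maximum point over X of the objective

$$c(J)=-y(w(J))^TG=-(y^0)^TG-w(J)^TH^TG.$$

All the rows c(J) lie in an affine space of dimension at most l − 1. Choose in that space a simplex which contains them in its relative interior. Let $C^1,\dots,C^l$ be its vertices, repeated if necessary. Then c(J) = λC for some λ > 0.

Hence Cx(J) is a nondominated extreme point of CX, and x(J) is the only feasible point with this outcome. Different solutions give different points, since J′ is the zero set of s(x(J)). Q.E.D.

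**Lemma 2.2.** $\Phi_l(m,n)\le\binom{m+n+l}{l-1}S_{l-1}(m,n)$.

*Proof.* Let $z^1,\dots,z^T$ be the nondominated extreme points of CX. Each $z^i$ is the unique maximum point of $\lambda^iz$ over CX for some $\lambda^i>0$. To see this, add a small multiple of a functional exposing $z^i$ to the weights given by Theorem 1.1. Write $s(x)=(x,\,b-Ax)=s^0+Gx$.

We first pass to general position. Increase b by a small generic vector, so that s has exactly n zero coordinates at every extreme point of X. By compactness, the outcomes of all maximum points of $\lambda^iCx$ are close to $z^i$. The T optimal faces are therefore pairwise disjoint.

Next change C slightly, so that for every feasible basis J all l × l minors of

$$\bigl(I_{l\times l},\ -CG_{J'}^{-1}\bigr)\tag{3}$$

are nonzero. The new optimal faces lie in the former ones. We thus have T distinct nondegenerate feasible bases, each optimal for some positive weights.

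Consider the affine space

$$\Omega=\Bigl\{(y,\lambda)\in R^{m+n}\times R^l\ \Bigm|\ y^TG+\lambda C=0,\ \sum\lambda_k=1\Bigr\}.$$

Since G has rank n, the dimension of Ω is m + l − 1.

Fix one of the T bases J. The points of Ω with $y_J=0$ are parametrized by λ, through $y_{J'}^T=-\lambda CG_{J'}^{-1}$. Those with y ≥ 0 and λ ≥ 0 form a nonempty polytope, which is the normalized set of nonnegative optimal weights of J. Choose a vertex ω(J) of this polytope.

This vertex is determined by the vanishing of a set R(J) of l − 1 coordinates of $(y_{J'},\lambda)$. By the condition on (3), no further coordinate of $(y_{J'},\lambda)$ vanishes there.

There are at most $\binom{m+n+l}{l-1}$ possible sets R(J). Fix a set R which occurs, and let $\Omega_R$ be the subspace of Ω on which the coordinates in R vanish. If R(J) = R, these l − 1 equations and the m equations $y_J=0$ have the unique solution ω(J) in Ω. They are therefore independent, and $\Omega_R$ has dimension m.

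Parametrize $\Omega_R$ affinely by $w\in R^m$. Let y(w) be its y-part, with those coordinates of y that belong to R replaced by the constant 1. Then (s, y) is a complementary system of type (m, n), and every J with R(J) = R is a solution.

Finally, $y(w)^TG$ differs from $-\lambda(w)C$ by a constant, and λ(w) stays in an affine space of dimension l − 1. So the rank is at most l − 1, and at most $S_{l-1}(m,n)$ bases share the set R. Q.E.D.

REMARK 2.1. For data in general position, the last proof bounds $|N_{ex}|$ itself. Conversely, the points x(J) of Lemma 2.1 are nondegenerate and have strictly positive multipliers. Their bases therefore remain nondominated after any sufficiently small perturbation of the data.

## 3. COMPLEMENTARY SYSTEMS AND BIMATRIX GAMES

In a game with m × n payoff matrices P and Q, the players choose probability vectors w and x and receive $w^TPx$ and $w^TQx$ respectively. The game is *nondegenerate* if no mixed strategy with a support of size k has more than k pure best responses. This holds whenever each of P and Q is generic.

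The *rank* of the game is the rank of P + Q. Let $E_r(m,n)$ be the largest number of equilibria of a nondegenerate game of rank at most r.

The next lemma is the classical description of equilibria by complementary vertices (Ref. 13, 18), with the rank taken into account.

**Lemma 3.1.** $S_r(m,n)-1\le E_r(m,n)\le S_r(m,n)$.

*Proof.* Given a nondegenerate game, put

$$s=(x,\ u\mathbf 1-Px),\qquad y=(v\mathbf 1-Q^Tw,\ w),$$

where $\sum x_j=\sum w_i=1$ and u, v are free. This is a system of type (m, n), and both maps are injective. Since $y^Ts=u+v-w^T(P+Q)x$, its rank is at most that of the game.

By nondegeneracy, a nonnegative s has at most n zeros and a nonnegative y has at most m. At an equilibrium, with u and v the payoffs, both vectors are nonnegative and every index is a zero of one of them. Their zero sets are therefore complementary sets J′ and J of sizes n and m.

If $G_{J'}$ were singular, we could move along its kernel until s acquired one more zero, which is impossible. The same holds for $H_J$. Hence J is a solution, and it determines the equilibrium.

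Conversely, take a system of rank at most r with a solution $J_0$. Using $s_{J_0'}$ and $y_{J_0}$ as variables, write

$$s=(x,\ b-Px),\qquad y=(c-Q^Tw,\ w),\qquad b>0,\ c>0.$$

Multiplying $s_i$ by a positive number and dividing $y_i$ by the same number changes neither the solutions nor $y^Ts$. After doing so and rescaling the variables, we may assume b = **1** and c = **1**.

Now $H^TG=-(P+Q)$. Replace (P, Q) by (P + Δ, Q − Δ), with Δ small and generic. The game becomes nondegenerate, its rank is unchanged, and the solutions persist.

For a solution $J\ne J_0$, both x(J) and w(J) are nonnegative and nonzero. Each is supported on best responses to the other. After normalization they form an equilibrium, whose supports determine J. Q.E.D.

The three lemmas combine as follows.

**Theorem 3.1.** *For m ≥ 2, n ≥ 1 and l ≥ 2,*

$$E_{l-1}(m-1,n)\le\Phi_l(m,n)\le\binom{m+n+l}{l-1}\bigl(E_{l-1}(m,n)+1\bigr).$$

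## 4. A COMPOSITION WHICH PRESERVES THE RANK

When two systems are placed side by side, their numbers of solutions multiply and their ranks add. We shall couple them so weakly that all these solutions survive, and in such a way that the coupling cancels the bilinear part of the second system.

Let $(s^1,y^1)$ and $(s^2,y^2)$ be systems of types $(m_1,n_1)$ and $(m_2,n_2)$, each with at least one solution. Denote their matrices by $G_1,H_1$ and $G_2,H_2$. Number them so that their ranks satisfy $r_1\ge r_2$.

**Lemma 4.1.** *There are matrices U and V, of orders $(m_1+n_1)\times n_2$ and $(m_1+n_1)\times m_2$, such that*

$$H_1^TU=0,\qquad V^TG_1=0,\qquad V^TU=-H_2^TG_2.\tag{4}$$

*Proof.* Let $\mathcal G$ and $\mathcal H$ be the column spaces of $G_1$ and $H_1$. Because the first system has a solution, their dimensions are $n_1$ and $m_1$. Thus $\dim\mathcal H^\perp=n_1$.

The space $\mathcal G\cap\mathcal H^\perp$ is the image under $G_1$ of the kernel of $H_1^TG_1$, so it has dimension $n_1-r_1$. It also consists exactly of those vectors of $\mathcal H^\perp$ which are orthogonal to all of $\mathcal G^\perp$. Consequently the scalar product between $\mathcal H^\perp$ and $\mathcal G^\perp$ has rank $n_1-(n_1-r_1)=r_1$.

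We can therefore choose $u_1,\dots,u_{r_1}\in\mathcal H^\perp$ and $v_1,\dots,v_{r_1}\in\mathcal G^\perp$ with $v_i^Tu_j=\delta_{ij}$. Since $r_2\le r_1$, we may write $H_2^TG_2=\sum_{i=1}^{r_1}f_ig_i^T$. The matrices

$$U=\sum_i u_ig_i^T,\qquad V=-\sum_i v_if_i^T$$

satisfy (4). Q.E.D.

For ε > 0 define a system of type $(m_1+m_2,\ n_1+n_2)$ by

$$s=\begin{pmatrix}s^1(x^1)+\varepsilon Ux^2\\ \varepsilon s^2(x^2)\end{pmatrix},\qquad y=\begin{pmatrix}y^1(w^1)+\varepsilon Vw^2\\ \varepsilon y^2(w^2)\end{pmatrix}.\tag{5}$$

By (4), its matrices satisfy

$$H^TG=\begin{bmatrix}H_1^TG_1&\varepsilon H_1^TU\\ \varepsilon V^TG_1&\varepsilon^2(V^TU+H_2^TG_2)\end{bmatrix}=\begin{bmatrix}H_1^TG_1&0\\0&0\end{bmatrix}.$$

Its rank is therefore $r_1$ for every ε.

Let $J_1$ and $J_2$ be solutions of the two given systems, and let J be their disjoint union. The matrices $G_{J'}$ and $H_J$ are block triangular with nonsingular diagonal blocks.

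The equations $s_{J'}=0$ and $y_J=0$ give $x^2=x^2(J_2)$ and $w^2=w^2(J_2)$, independently of ε. So the required inequalities hold in the second block. As ε → 0, the same equations give $x^1\to x^1(J_1)$ and $w^1\to w^1(J_1)$. So the inequalities hold in the first block for small ε.

There are finitely many pairs $(J_1,J_2)$, and one value of ε serves for all of them. We have proved:

**Theorem 4.1.** *For every r,*

$$S_r(m_1+m_2,\ n_1+n_2)\ge S_r(m_1,n_1)\,S_r(m_2,n_2).$$

REMARK 4.1. The system s = (x, 1 − x), y = (1 − w, w) has rank one and two solutions. Its repeated composition gives $S_1(n,n)\ge2^n$, on a cube of Klee-Minty type (compare Ref. 6). In general, the map s in (5) has the block triangular form of the deformed products of Ref. 5, 7, 9 and 10. What Lemma 4.1 supplies is a suitable deformation for arbitrary factors.

## 5. THE GROWTH RATE OF $N_{ex}$

**Theorem 5.1.** *Let α and β be positive integers.*

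*(i) For every l ≥ 2 the limit $\gamma_l(\alpha,\beta)=\lim_{t\to\infty}\Phi_l(\alpha t,\beta t)^{1/t}$ exists, and*

$$\gamma_l(\alpha,\beta)=\sup_{t\ge1}S_{l-1}(\alpha t,\beta t)^{1/t}=\lim_{t\to\infty}E_{l-1}(\alpha t,\beta t)^{1/t}.\tag{6}$$

*In particular, $\gamma_l(\alpha,\beta)=\gamma_l(\beta,\alpha)$.*

*(ii) The numbers $\gamma_l(\alpha,\beta)$ are nondecreasing in l and converge to*

$$\gamma(\alpha,\beta)=\lim_{t\to\infty}E(\alpha t,\beta t)^{1/t}.$$

*(iii) If l(t) → ∞ and l(t)/t → 0, then $\Phi_{l(t)}(\alpha t,\beta t)^{1/t}\to\gamma(\alpha,\beta)$.*

*Proof.* Put $\sigma_r(t)=S_r(\alpha t,\beta t)$. We have $1\le\sigma_r(t)\le2^{(\alpha+\beta)t}$, and Theorem 4.1 gives $\sigma_r(t+t')\ge\sigma_r(t)\sigma_r(t')$. By Fekete's lemma, $\sigma_r(t)^{1/t}$ converges to its supremum. The same holds for $\sigma(t)=S(\alpha t,\beta t)$.

For t ≥ 2, Lemmas 2.1 and 2.2 and the monotonicity of $S_r$ give

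$$\sigma_{l-1}(t-1)\le\Phi_l(\alpha t,\beta t)\le\binom{(\alpha+\beta)t+l}{l-1}\sigma_{l-1}(t).\tag{7}$$

For fixed l the binomial coefficient is a polynomial in t. Every game has an equilibrium, so Lemma 3.1 gives $S_r/2\le E_r\le S_r$. This proves (i). It also shows that γ(α, β) exists and equals $\sup_t\sigma(t)^{1/t}$.

For each t, the number $\sigma_r(t)$ is nondecreasing in r and equals σ(t) for large r. Hence

$$\sup_l\gamma_l(\alpha,\beta)=\sup_t\,\sup_r\,\sigma_r(t)^{1/t}=\sup_t\sigma(t)^{1/t},$$

which is (ii).

Under the assumptions of (iii), the binomial coefficient in (7) is $e^{o(t)}$, so the upper limit is at most γ(α, β). The left side of (7) shows that the lower limit is at least $\gamma_l(\alpha,\beta)$ for every fixed l. Q.E.D.

By (6) and part (ii), we also get an answer, on the exponential scale, to the question of Ref. 16.

**Corollary 5.1.** *For every ε in (0, 1) there is a rank r such that $E_r(n,n)\ge(1-\varepsilon)^nE(n,n)$ for all large n.*

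REMARK 5.1. Because (6) is a supremum, a single finite game gives a lower bound for the rate. In particular, $\gamma_2(1,1)=2$ if and only if, for every n, every nondegenerate n × n game of rank at most one has at most $2^n$ equilibria.

## 6. A METHOD TO GENERATE LARGE SETS $N_{ex}$ AND AN EXAMPLE

It remains to supply good systems to compose. The labelling and the count below are a cyclically symmetric form of von Stengel's construction (Ref. 13). We give the details because we also need to control the rank.

The *Delannoy numbers* are given by either of the following expressions (see Ref. 19):

$$D(p,q)=\sum_i\frac{(p+q-i)!}{(p-i)!\,(q-i)!\,i!}=\sum_i2^i\binom pi\binom qi.\tag{8}$$

Let p, q ≥ 1, let k = p + q, and fix η with 0 < η < π/k. We use the 2k indices (j, ±), where j is an integer modulo k, and the nodes

$$\theta_{j,\pm}=2\pi j/k\pm\eta$$

on the circle. Define two subspaces of $R^{2k}$:

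- L consists of the vectors $s_{j,\pm}=f(\theta_{j,\pm})$, where f is a real trigonometric polynomial of degree at most q.
- L′ consists of the vectors $y_{j,\pm}=g(\theta_{j,\mp})$, where g is one of degree at most p. Note the exchange of signs.

A nonzero trigonometric polynomial of degree at most d has at most 2d zeros on the circle. Thus dim L = 2q + 1 and dim L′ = 2p + 1. Let κ be the rank of the scalar product between L and L′, so that κ ≤ 2 min(p, q) + 1.

**Lemma 6.1.** *There is a system of type (2p, 2q) and rank at most κ − 2 with at least $D(p,q)+D(p-1,q-1)-1$ solutions.*

*Proof.* Tile the cycle of the k positions j by i dominoes, p − i black squares and q − i white squares, for any i. By (8), there are D(p, q) tilings in which no domino crosses from k − 1 to 0. There are D(p − 1, q − 1) tilings in which one does.

Each tiling divides the indices between J and J′ as follows.

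(a) A black square at j puts both (j, ±) into J.

(b) A white square at j puts both (j, ±) into J′.

(c) A domino on j, j + 1 puts (j, +) and (j + 1, −) into J′. It puts (j, −) and (j + 1, +) into J.

The set J has 2p elements and determines the tiling.

The nodes at which f is evaluated for the indices in J′ form q disjoint pairs of cyclically consecutive nodes. For such a pair φ ± δ, the function cos δ − cos(θ − φ) vanishes at these two nodes and is positive at all the others. The product of the q functions gives a vector s(J) ∈ L which is zero on J′ and positive on J. By the bound on the number of zeros, every vector of L vanishing on J′ is a multiple of s(J).

Owing to the exchange of signs, the nodes at which g is evaluated for the indices in J also form disjoint pairs of consecutive nodes. We obtain in the same way y(J) ∈ L′, zero on J and positive on J′, and unique up to a factor.

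Fix one of these sets $J^*$, and put $s^*=s(J^*)$ and $y^*=y(J^*)$. Then $y^{*T}s^*=0$, whereas $y^{*T}s(J)>0$ and $y(J)^Ts^*>0$ for every other J. The affine spaces

$$\{s\in L\mid y^{*T}s=1\},\qquad\{y\in L'\mid y^Ts^*=1\}$$

have dimensions 2q and 2p. Their parametrizations form a system of type (2p, 2q). For $J\ne J^*$, the equations $s_{J'}=0$ and $y_J=0$ have unique solutions in these spaces, namely positive multiples of s(J) and y(J). So every such J is a solution.

The rank of this system is the rank of the scalar product between

$$L_0=\{s\in L\mid y^{*T}s=0\}\quad\text{and}\quad L_0'=\{y\in L'\mid y^Ts^*=0\}.$$

Factor L by $L\cap L'^\perp$. The quotient has dimension κ, and the image of $L_0$ in it has dimension κ − 1. The vector $s^*$ lies in $L_0$, has a nonzero image, and is orthogonal to $L_0'$. Hence the rank is at most κ − 2. Q.E.D.

**An Example (four objectives)**

Take p = q = 3 and η = π/8. Here D(3, 3) = 63 and D(2, 2) = 13, so Lemma 6.1 gives 75 solutions. For an integer ν with |ν| ≤ 3,

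$$\sum_{j,\pm}e^{2\mathrm i\theta_{j,\pm}}\,e^{\mathrm i\nu\theta_{j,\mp}}=2\cos\bigl((2-\nu)\eta\bigr)\sum_{j=0}^5e^{\mathrm i\pi j(2+\nu)/3}.$$

The last sum vanishes unless ν = −2. In that case the first factor is 2 cos(π/2) = 0. Thus the vectors of L given by cos 2θ and sin 2θ are orthogonal to L′, and κ ≤ 7 − 2 = 5. We conclude that

$$S_3(6,6)\ge75.\tag{9}$$

The cube of the same size has 64 vertices.

**Theorem 6.1.**

*(i) $\Phi_4(6t+1,\,6t)\ge75^t$ for every t ≥ 1, and $\gamma_4(1,1)\ge75^{1/6}>2.05$.*

*(ii) For every even l ≥ 2,*

$$(1+\sqrt2)\,(l/2+1)^{-1/l}\le\gamma_l(1,1)\le\sqrt{27/4}.$$

*(iii) For every even l ≥ 2 and every integer ρ ≥ 2,*

$$2e(\rho-1)\,(4l)^{-1/l}\le\gamma_l(\rho,1)^2=\gamma_l(1,\rho)^2\le e(2\rho+1).$$

*In particular, $\gamma_l(\rho,1)/\sqrt{2e\rho}\to1$ whenever l and ρ both tend to infinity.*

*Proof.* Part (i) follows from (9), Theorem 4.1, Lemma 2.1 and (6).

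For the other lower bounds let l = 2q and p = ρq, where ρ ≥ 1. Then κ − 2 ≤ l − 1, and Lemma 6.1 gives $S_{l-1}(\rho l,l)\ge D(\rho q,q)$. By (6),

$$\gamma_l(\rho,1)\ge D(\rho q,q)^{1/l}.$$

For ρ = 1, formula (8) and the Cauchy-Schwarz inequality give

$$D(q,q)\ge\frac1{q+1}\Bigl(\sum_i2^{i/2}\binom qi\Bigr)^2=\frac{(1+\sqrt2)^l}{q+1}.$$

For ρ ≥ 2, keep only the term i = q in the second sum of (8), and use $q!\le e\sqrt q\,(q/e)^q$. This gives

$$D(\rho q,q)\ge\frac{(2(\rho-1)q)^q}{q!}\ge\frac{(2e(\rho-1))^q}{e\sqrt q}.$$

Since $e^2q\le4l$, the lower bound in (iii) follows.

For the upper bounds take n = 2d and m = 2ρd. After a small increase of b, which cannot lower the number of vertices, X is full-dimensional. By Theorem 1.2 it has at most

$$2\binom{(2\rho+1)d}{d}\le2\,\bigl(e(2\rho+1)\bigr)^d$$

vertices. For ρ = 1 we use the sharper estimate $\binom{3d}{d}\le(27/4)^d$.

The equality in (iii) is the symmetry in Theorem 5.1 (i). The last assertion extends to odd l by monotonicity. Q.E.D.

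REMARK 6.1. Given ε in (0, 1), part (iii) provides a number of objectives l and a ratio $\rho_0$ with the following property. For every fixed integer $\rho\ge\rho_0$ and all large n, the number $\Phi_l(\rho n,n)$ is at least $(1-\varepsilon)^n$ times McMullen's bound for all extreme points. Products of polygons fall short of that bound by a factor of roughly $e^{n/2}$.

REMARK 6.2. By (9), Theorem 4.1 and Lemma 3.1, there are nondegenerate 6t × 6t games of rank at most three with at least $75^t-1$ equilibria. The bound conjectured in Ref. 12 therefore fails by an exponential factor already in rank three.

## 7. CONCLUSIONS

When m and n grow in a fixed proportion, linear programs with l objectives and bimatrix games of rank at most l − 1 have the same worst-case growth rate. These rates approach the rate of unrestricted games as l increases. Consequently any method which lists $N_{ex}$, including that of Ref. 1, can be forced to produce exponentially more points than the deformed cubes require, with as few as four objectives.

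Two questions are left open. First, we have not found the value of γ(1, 1), which lies between $1+\sqrt2$ and $\sqrt{27/4}$. By (1), determining it for multiobjective programs and determining it for games are the same problem. Second, we do not know whether two or three objectives allow a rate above 2 when m = n. By (6), one nondegenerate n × n game of rank one or two, respectively, with more than $2^n$ equilibria would show that they do.
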